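# On the Price of Tuning Parallel Queues Separately for Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson updates are routed at random to $n$ parallel first come first serve queues. The arrival rate and the routing probabilities are chosen to minimize the average age of information (AoI). Using an approximation, Bhati, Pillai and Vaze proposed loading every server as if it worked alone. We determine how far this rule can be improved for the exact AoI.

For exponential servers of any number and any speeds, no random routing beats the rule by more than a factor $1.00192\ldots$, and this constant is best possible. For general service laws of finite variance, no optimal load exceeds the M/D/1 optimum, about $0.6291$. A server with new-better-than-used-in-expectation service has optimal load at least $1/2$. Both limits are sharp.

If the normalized second moments of service are at most $M$, the worst-case loss of the rule is of order $\sqrt M$. For a fixed number $n\ge2$ of identical servers, even the best equal loads can lose an unbounded factor.

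## I. Introduction

A source that updates through a first come first serve (FCFS) queue must balance infrequent updates against queuing delay. For an M/M/1 queue, the age of information (AoI) is smallest on average at utilization $\rho^*\approx0.531$ [2]. With several queues in parallel, the receiver keeps the freshest packet from any of them. The best load for one queue then depends on all the others.

Bhati, Pillai and Vaze [1] studied this problem for exponential servers and random routing. They replaced the age of each queue by a gamma variable with the same mean, and showed that the resulting approximate AoI is smallest when every server has load $\rho^*$. They expected such loads to be nearly optimal for the true AoI as well, but gave no guarantee. The accuracy of the approximation cannot supply a good one, since it underestimates the AoI of many identical servers by about 13% (Section VI).

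We call the rule of running every server at its own single-server optimum *separate tuning*. We ask how much joint tuning can gain over it, and where the jointly optimal loads lie. As in [1], routing ignores the queue states and the total arrival rate is free.

### A. Prior Work

Optimal loads of single queues were computed in [2], and the AoI distribution of the M/GI/1 queue was found in [3]. For parallel FCFS queues, Javani, Zorgui and Wang [4] observed numerically that the best load stays near $0.5$ for up to 50 identical servers. Doncel and Assaad [5] analyzed random routing with finite buffers, and Fidler et al. [6] gave tail bounds for parallel systems.

Rossi, Badia and Munari [7] recently reported that the two-server closed form in [1] is inexact, and derived and optimized their own. We use neither closed form. To our knowledge, no earlier work gives the worst-case loss of separate tuning, or sharp limits on the average-AoI-optimal loads of an arbitrary parallel system.

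Deterministic service minimizes the *value* of the FCFS age [8], but this does not locate the minimizing load. Unbalanced loads are known to help with highly variable jobs when routing depends on job size [9]. Our routing does not see sizes.

We use the tagged-packet argument found in [10], together with standard tools: the increasing concave order [11], uniformization, and the Pollaczek–Khinchine formula [12].

### B. Our Contributions

- For exponential servers, the worst-case ratio between the AoI of separate tuning and the optimal AoI is exactly $1/(2\sqrt{\rho^*(1-\rho^*)})=1.00192\ldots$ (Theorem 1). This proves the expectation of [1] with the best constant.
- For all service laws of finite variance, optimal loads are at most $\rho_D\approx0.6291$. For new-better-than-used-in-expectation (NBUE) service they are at least $1/2$. Neither constant can be improved (Theorem 2).
- For $n$ identical servers with mean 1 and second moment $M$, explicit unequal loads give AoI at most $1+4M^{1/2^n}$. For a two-point law and fixed $n$, this order is optimal, while equal loads give at least order $M^{1/(n+1)}$ (Theorem 3).
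- Over all systems with normalized second moments at most $M$, the worst-case loss of separate tuning is $\Theta(\sqrt M)$ (Theorem 4).

## II. System Model

Packets arrive as a Poisson process of rate $\lambda$, and each joins queue $i$ independently with probability $\alpha_i$. The queues are non-preemptive FCFS with infinite buffers. All service times are independent. Those of server $i$ are distributed as $S_i\ge0$, with mean $1/\mu_i\in(0,\infty)$ and normalized second moment $M_i=\mu_i^2\,\mathbb E S_i^2<\infty$.

Choosing $\lambda$ and the $\alpha_i$ amounts to choosing the loads $\rho_i=\alpha_i\lambda/\mu_i$. We take $\boldsymbol\rho\in(0,1)^n$, since an unused or unstable queue contributes nothing in steady state.

By Poisson thinning, the stationary ages $\Delta^{(i)}$ of the queues are independent. The average AoI is therefore

$$J(\boldsymbol\rho)=\mathbb E\min_i\Delta^{(i)}=\int_0^\infty\prod_i P(\Delta^{(i)}>x)\,dx. \tag{1}$$

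Let $\rho_i^\circ$ minimize $\mathbb E\Delta^{(i)}$. The *price of separate tuning* is

$$\Gamma=J(\boldsymbol\rho^\circ)\big/\inf_{\boldsymbol\rho}J(\boldsymbol\rho).$$

We next recall some single-server facts. Whenever we discuss one server, we scale time so that $\mathbb ES=1$. We write $\Delta_\rho$ for its age at load $\rho$, and put $\bar\rho=1-\rho$. By [3, Theorem 17],

$$\mathbb E\Delta_\rho=1+\frac{\rho M}{2\bar\rho}+\frac{\bar\rho}{\rho\,\mathbb Ee^{-\rho S}}.$$

This function has a unique minimizer, because it is strictly convex (see (6) below) and diverges at both ends. For exponential service the minimizer is

$$\rho^*=\tfrac12\Big(\sqrt2+1-\sqrt{2\sqrt2-1}\Big)=0.531010\ldots,$$

and the age distribution is [3]

$$P(\Delta_\rho>x)=e^{-x}\Big(e^{\rho x}-\rho x+\frac{e^{\bar\rho x}-1}{\bar\rho}\Big). \tag{2}$$

For deterministic service the minimizer $\rho_D$ solves $2\bar\rho^{\,2}(1-\rho+\rho^2)e^\rho=\rho^2$. Checking signs gives $0.629<\rho_D<0.6292$.

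By the Pollaczek–Khinchine formula, the stationary workload is

$$V=R_1+\dots+R_K, \tag{3}$$

where $P(K\ge k)=\rho^k$, each $R_j$ has density $P(S>r)$, and all these variables are independent. In particular, $P(V>0)=\rho$ and $\mathbb EV=\rho M/(2\bar\rho)$.

**Lemma 1.** $\Delta_\rho$ has the law of $Y+S$, where $Y=\max(V,X)$, the variable $X$ is exponential with rate $\rho$, and $V,X,S$ are independent.

*Proof.* Under FCFS, the age at time $t$ is at most $x$ exactly when the first packet to arrive after $t-x$ has left by $t$. Let $V$ be the workload at $t-x$, let this packet arrive at $t-x+X$, and let $S$ be its service time. It leaves at $t-x+\max(V,X)+S$. ∎

For nonnegative variables, write $U\preceq U'$ if $\mathbb E\min(U,z)\le\mathbb E\min(U',z)$ for all $z\ge0$. This is the increasing concave order. It is preserved by scaling and by adding an independent nonnegative variable.

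**Lemma 2.** If every server satisfies $\Delta_{\rho^\circ}\preceq\kappa\Delta_\rho$ for all $\rho\in(0,1)$, then $\Gamma\le\kappa$.

*Proof.* Fix $\boldsymbol\rho$. In the minimum defining $J(\boldsymbol\rho^\circ)$, replace the ages one at a time by $\kappa$ times the ages under $\boldsymbol\rho$. Conditioning on the minimum $z$ of the other variables shows that no replacement decreases the expectation. The final value is $\kappa J(\boldsymbol\rho)$. ∎

## III. Exponential Servers

**Theorem 1.** Let $\kappa=1/(2\sqrt{\rho^*(1-\rho^*)})=1.00192\ldots$. For any number of exponential servers, any speeds and any loads $\boldsymbol\rho$,

$$J(\boldsymbol\rho)\ \ge\ \kappa^{-1}J(\rho^*,\dots,\rho^*).$$

No smaller constant has this property, even for identical servers.

*Proof.* We verify the hypothesis of Lemma 2 by reducing it to a comparison of integer-valued variables. Expanding (2) gives

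$$P(\Delta_\rho>x)=\sum_{j\ge0}e^{-x}\frac{x^j}{j!}\,t_j(\rho),\qquad t_0=t_1=1,\quad t_j=\rho^j+\bar\rho^{\,j-1}\ \ (j\ge2).$$

Thus $\Delta_\rho$ is distributed as the $N_\rho$-th point of a unit Poisson process, where $N_\rho\ge2$ is independent of the process and $P(N_\rho>j)=t_j(\rho)$. In particular,

$$P(N_\rho=2)=\rho\bar\rho,\qquad P(N_\rho\le3)=\rho\bar\rho(2+\rho).$$

Put $p=1/\kappa$. Stretching a Poisson process by $\kappa$ has the same law as keeping each point with probability $p$. So $\kappa\Delta_\rho$ is distributed as the $N'_\rho$-th point of a unit process, where $N'_\rho\ge N_\rho$ counts the Bernoulli($p$) trials needed for $N_\rho$ successes.

Let $\Pi_z$ be an independent Poisson variable of mean $z$. Since $\int_0^ze^{-x}x^j/j!\,dx=P(\Pi_z>j)$, the $N$-th point truncated at $z$ has mean $\mathbb E\min(N,\Pi_z)$. It therefore suffices to prove

$$\mathbb E\min(N_{\rho^*},m)\le\mathbb E\min(N'_\rho,m)\quad\text{for all integers }m\ge0. \tag{4}$$

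For $m\le2$, both sides equal $m$. For $m=3$, (4) says that $p^2\rho\bar\rho\le\rho^*(1-\rho^*)$. This holds because the right side is $p^2/4$.

Now let $m\ge4$, and put $\ell_m(\rho)=\mathbb E\min(N_\rho,m)=\sum_{j<m}t_j(\rho)$. Every $t_j$ is convex, so $\ell_m''\ge t_2''+t_3''\ge4$.

At $\rho^*$, the derivatives $t_j'=j\rho^{j-1}-(j-1)\bar\rho^{\,j-2}$ for $j=2,\dots,6$ are, to four decimals,

$$0.0620,\quad-0.0921,\quad-0.0609,\quad-0.0151,\quad0.0114.$$

All later ones are positive. Indeed, passing from $j\ge6$ to $j+1$ multiplies the ratio of the two terms of $t_j'$ by $(1-j^{-2})\rho^*/(1-\rho^*)>1$.

Moreover $\sum_jt_j'(\rho^*)=0$, since $\rho^*$ minimizes $\sum_jt_j=\mathbb E\Delta_\rho$. The partial sums therefore fall to about $-0.1061$ and then increase to zero, so $|\ell_m'(\rho^*)|<0.11$. With $\delta=|\rho-\rho^*|$, Taylor's theorem gives

$$\ell_m(\rho)-\ell_m(\rho^*)\ge2\delta^2-0.11\,\delta.$$

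If $\delta\ge0.055$, the right side is nonnegative, and (4) follows from $N'_\rho\ge N_\rho$.

If $\delta<0.055$, the right side is at least $-0.0016$. Also $0.47<\rho<0.59$, so $P(N_\rho\le3)>1/2$. Given $N_\rho$, the event $N'_\rho>N_\rho$ has probability at least $1-p^2=(2\rho^*-1)^2>0.0038$. Hence

$$\mathbb E\min(N'_\rho,m)-\ell_m(\rho)\ge P(N_\rho\le3,\ N'_\rho>N_\rho)>0.0019.$$

Adding the two estimates proves (4).

For sharpness, take $n$ unit-speed servers with common load $\rho$. By (2),

$$P(\Delta_\rho>x)=1-\tfrac12\rho\bar\rho x^2+O(x^3). \tag{5}$$

This tail is below 1 for $x>0$ and decays exponentially, so it is at most $1/(1+ax^2)$ for some $a>0$. Then $P(\Delta_\rho>x/\sqrt n)^n\le1/(1+ax^2)$, and dominated convergence in (1) gives

$$\sqrt n\,J(\rho,\dots,\rho)\to\sqrt{\pi/(2\rho\bar\rho)}.$$

The ratio of the limits at $\rho^*$ and at $1/2$ is $\kappa$. ∎

## IV. Optimal Loads for General Servers

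We now ask whether the optimal loads stay near one half without the exponential assumption. A service time is NBUE if $\int_r^\infty P(S>s)\,ds\le\mathbb ES\cdot P(S>r)$ for all $r\ge0$. Exponential, Erlang, uniform and deterministic times are examples.

**Theorem 2.** Consider any system of Section II, and fix all loads except $\rho_i$.

1. If $\rho_i>\rho_D$, lowering it to $\rho_D$ strictly decreases $J$.
2. If $S_i$ is NBUE and $\rho_i<1/2$, raising it to $1/2$ strictly decreases $J$.

In particular, if all servers are NBUE, every minimizer of $J$ lies in $[1/2,\rho_D]^n$. Neither endpoint can be improved.

We first isolate the effect of one load. Scale server $i$ to unit mean. Let $Z$ be the smallest age among the other servers, with $Z=\infty$ if $n=1$, and put $W=(Z-S)^+$. By Lemma 1,

$$J=\mathbb E\min(S,Z)+\mathbb E\int_0^WQ(y,\rho_i)\,dy,\qquad Q(y,\rho)=P(Y>y).$$

The law of $W$ does not depend on $\rho_i$, and $P(W>0)>0$ because $Z$ is unbounded.

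For $y>0$, let $\tau=\min\{k:R_1+\dots+R_k>y\}$. By (3), $A(y):=P(V>y)=\mathbb E\rho^\tau$, which is increasing and convex in $\rho$. Since $Q=1-(1-A)(1-e^{-\rho y})$,

$$\partial_\rho^2Q=(1-e^{-\rho y})\,\partial_\rho^2A+2ye^{-\rho y}\,\partial_\rho A+(1-A)y^2e^{-\rho y}>0. \tag{6}$$

The first derivative can be written as

$$\partial_\rho Q=\frac{1-e^{-\rho y}}{\rho}\big(\mathbb E\phi(\tau)-c\big),\qquad c=\frac{\rho y}{e^{\rho y}-1},\quad\phi(k)=(k+c)\rho^k. \tag{7}$$

Let $d(y)$ denote $\partial_\rho Q(y,\rho_D)$ for deterministic service. The upper limit rests on two lemmas.

**Lemma 3.** For every service law of mean 1 and every $y>0$, we have $\partial_\rho Q(y,\rho_D)\ge d(y)$.

*Proof.* See Appendix A. ∎

**Lemma 4.** For every $z\in[0,\infty]$, we have $\int_0^zd(y)\,dy\ge0$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Let $\rho>\rho_D$. By (6) and Lemma 3,

$$Q(y,\rho)-Q(y,\rho_D)>(\rho-\rho_D)\,d(y).$$

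Integrating over $[0,W]$ and applying Lemma 4 proves part 1.

For part 2, the NBUE property says that $R_j$ has hazard rate at least 1. So $R_j$ is stochastically smaller than a unit exponential, and $\tau$ is stochastically larger than $1+\Pi_y$.

At $\rho=1/2$, the function $\phi$ is decreasing on the positive integers. With $u=y/2$, we have $c+u=ce^u$ and $c>e^{-u}$. Thus

$$\mathbb E\phi(\tau)\le\mathbb E\phi(1+\Pi_y)=\tfrac12e^{-u}(1+c+u)=\tfrac12(e^{-u}+c)<c.$$

By (6) and (7), $Q(y,\cdot)$ is strictly decreasing on $(0,1/2]$, which proves part 2.

The endpoint $\rho_D$ is attained by a single deterministic server. For the other endpoint, take two exponential servers with speeds $1$ and $\mu\to\infty$. By (1) and (5), uniformly on $[1/2,\rho_D]^2$,

$$J(\rho_1,\rho_2)-J(\tfrac12,\rho_2)=\mu^{-3}\Big[\tfrac16(\rho_1-\tfrac12)^2\,\mathbb E\Delta_{\rho_2}^3+O(1/\mu)\Big].$$

A minimizer exists in this square by continuity, and there the left side is at most zero. Since $\mathbb E\Delta_{\rho_2}^3\ge1$, the optimal $\rho_1$ tends to $1/2$. ∎

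## V. Highly Variable Servers

Separate tuning can fail badly when rare long services block the queues. It then pays to feed some servers very lightly, so that they are likely to be free when the others are blocked.

For $M>1$, the *two-point law* takes the value $M$ with probability $1/M$ and the value $0$ otherwise. It has mean 1 and second moment $M$.

**Theorem 3.** Consider $n$ identical servers with mean 1 and second moment $M$.

1. For every service law, the loads $\rho_k=\frac12M^{-2^{k-1-n}}$, $1\le k\le n$, give $J\le1+4M^{1/2^n}$.
2. For the two-point law, all loads $\boldsymbol\rho$ and all common loads $\rho$ satisfy

$$J(\boldsymbol\rho)\ge\frac{M^{1/2^n}}{4n},\qquad J(\rho,\dots,\rho)\ge\frac{M^{1/(n+1)}}{4n},\qquad J(\boldsymbol\rho^\circ)\ge\frac{\sqrt M}{8n}.$$

*Proof.* Write $P_k=\rho_1\cdots\rho_k$ and $P_0=1$. Represent the ages by independent triples $(V_k,X_k,S_k)$ as in Lemma 1.

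For part 1, select the first server $k<n$ with $V_k=0$, or server $n$ if there is none. Server $k$ is selected with probability at most $P_{k-1}$. The selection is independent of $V_n$ and of all the $X_j$ and $S_j$. Bounding the minimum age by the selected age gives

$$J\le1+\sum_{k=1}^n\frac{P_{k-1}}{\rho_k}+P_{n-1}\mathbb EV_n.$$

Put $L=M^{1/2^n}$. Then $P_k=2^{-k}L^{1-2^k}$, so $P_{k-1}/\rho_k=2^{2-k}L$. Since $\rho_n\le1/2$, the last term is at most $P_nM=2^{-n}L$. The total is at most $1+4L$.

The case $n=1$ shows that every unit-mean server, at its own optimum $\rho^\circ$, has $\mathbb EY\le4\sqrt M$. At that load, therefore,

$$\mathbb EV\le4\sqrt M,\qquad\mathbb EX\le4\sqrt M,\qquad\rho^\circ\le8/\sqrt M. \tag{8}$$

The last inequality uses $\mathbb EV\ge\rho^\circ M/2$.

For part 2, the $R_j$ are uniform on $[0,M]$. Hence

$$P(\Delta^{(i)}>y)\ge\max\{\rho_i(1-y/M),\ 1-\rho_iy\}.$$

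Order the loads decreasingly and set $\rho_{n+1}=0$. For $1\le k\le n+1$, take $y=\min(1/\rho_k,M)/(2n)$. Use the first lower bound for $i<k$ and the second for $i\ge k$. The minimum age then exceeds $y$ with probability at least $P_{k-1}(1-\frac1{2n})^n\ge P_{k-1}/2$. So

$$\Lambda:=4nJ\ \ge\ P_{k-1}\min(1/\rho_k,M),\qquad1\le k\le n+1. \tag{9}$$

In particular $\Lambda\ge1$.

Let $k$ be the first index with $\rho_k\le1/M$. For $j<k$, (9) gives $P_j/\Lambda\ge(P_{j-1}/\Lambda)^2$. Iterating, and then using (9) at $k$, we get

$$\Lambda^{-2^n}\le\Lambda^{-2^{k-1}}\le P_{k-1}/\Lambda\le1/M.$$

This is the first bound.

For equal loads, (9) at $k=1$ and $k=n+1$ gives $\Lambda\ge\max\{\min(1/\rho,M),\rho^nM\}\ge M^{1/(n+1)}$. Finally, $J(\boldsymbol\rho^\circ)\ge\mathbb E\min_iX_i=1/(n\rho^\circ)$, and (8) gives the third bound. ∎

Thus equal loading, which [1] recommends for two identical exponential servers, can lose an unbounded factor with two identical general servers. Part 1 also shows that $n\ge\log_2\log_2M$ servers suffice for an average AoI of at most 9.

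**Theorem 4.** For $M>1$, the supremum of $\Gamma$ over all $n$ and all systems with every $M_i\le M$ lies between $\sqrt M/32$ and $24\sqrt M$.

*Proof.* Consider one unit-mean server at load $\rho^\circ$, and put $L=4\sqrt M$. Theorem 2 with $n=1$ gives $P(V>0)<2/3$. Together with (8), this yields $\mathbb E\min(V,z)\le\min(2z/3,L)$.

Equivalently, $V\preceq\frac32L\xi$, where $\xi$ is Bernoulli($2/3$). With an independent unit exponential $\eta$, it follows that

$$Y\le V+X\preceq L(\tfrac32\xi+\eta).$$

On $[0,\frac32]$, the tail of $\frac32\xi+\eta$ is $(2+e^{-x})/3$. This function is log-convex, equals 1 at $0$, and is below $e^{-1/4}$ at $\frac32$. Beyond $\frac32$ the tail decays at rate 1. So it is at most $e^{-x/6}$ everywhere, and $Y\preceq6L\eta$.

At any load $\rho<1$, the variable $\max(V,X)$ is stochastically larger than $\eta$. Adding $S$ gives $\Delta_{\rho^\circ}\preceq6L\Delta_\rho$, and Lemma 2 proves the upper bound.

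For the lower bound, take $n$ servers with the two-point law. By Lemma 1,

$$P(\Delta_\rho\le x)=(1-1/M)\rho\bar\rho\,x+o(x)\quad\text{as }x\to0.$$

Service is bounded, so the tail of $\Delta_\rho$ decays exponentially. It is therefore at most $e^{-ax}$ for all $x\ge0$, for some $a>0$. Dominated convergence in (1) gives

$$nJ(\rho,\dots,\rho)\to\frac1{(1-1/M)\rho\bar\rho}.$$

The ratio of the limits at $\rho^\circ$ and at $1/2$ is at least $1/(4\rho^\circ)$, which is at least $\sqrt M/32$ by (8). ∎

## VI. Numerical Study

Table I compares the exact AoI of $n$ unit-speed exponential servers with the gamma approximation of [1]. The exact values come from (1) and (2). The approximate ones use the tail $(1+x/\Theta)e^{-x/\Theta}$ with $2\Theta=\mathbb E\Delta_{\rho^*}$.

**Table I.** Average AoI multiplied by $\sqrt n$.

| $n$ | Exact, load $\rho^*$ | Exact, load $1/2$ | Approximate, load $\rho^*$ |
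|---|---|---|---|
| 1 | 3.484 | 3.500 | 3.484 |
| 2 | 3.141 | 3.153 | 3.080 |
| $\to\infty$ | 2.511 | 2.507 | 2.184 |

Load $1/2$ is worse than $\rho^*$ for one or two servers, but better in the limit. There the approximation misses the value of the AoI by about 13%, although the loads it recommends lose less than 0.2%.

## VII. Conclusion

For exponential servers under random routing, the rule of [1] can be improved by at most a factor $1.00192\ldots$, and many identical servers approach this factor. For NBUE servers, the optimal loads lie in the sharp window $[1/2,\rho_D]$. For highly variable service, the rule can lose a factor of order $\sqrt M$, and identical servers may need very different loads.

We have not determined the exact worst-case price for NBUE servers. We also leave open whether the lower limit $1/2$ holds under the weaker assumption $M_i\le2$.

## Appendix A: Comparison with Deterministic Service in Lemma 3

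Let $\rho=\rho_D$. The density of $R_j$ is at most 1. The quantile coupling therefore makes $R_j$ a function of a uniform variable $U_j$ on $[0,1]$, with $R_j\ge U_j$ and the $U_j$ independent.

Let $\sigma=\min\{k:U_1+\dots+U_k>y\}$, which is the index $\tau$ for deterministic service. Then $\sigma\ge\tau$ and $\sigma>y$. By (7), we must show that $\mathbb E\phi(\tau)\ge\mathbb E\phi(\sigma)$.

Since $\rho<2/3$, the function $\phi$ is decreasing on the integers $k\ge2$. So $\phi(\tau)\ge\phi(\sigma)$ whenever $\tau\ge2$. The event $\tau=1$ depends only on $U_1$, so it suffices to prove

$$\mathbb E[\phi(\sigma)\mid U_1]\le\phi(1). \tag{10}$$

We use that $u/(e^u-1)$ is decreasing and convex, with slope at least $-1/2$ for $u>0$.

*Case $y\le1$.* Here $c>0.71$, so $\phi(2)/\phi(1)\le0.63\cdot2.71/1.71<1$. Thus $\phi$ is largest at 1.

*Case $y=1+t$ with $0<t<1$.* Here $\sigma\ge2$, $P(\sigma=2\mid U_1)\le1-t$, and $c\ge0.71-0.32t$. Using $\rho<0.63$ and $\rho^2<0.4$,

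$$\frac{\phi(1)-\mathbb E[\phi(\sigma)\mid U_1]}{\rho}\ge1+c-0.63(1-t)(2+c)-0.4t(3+c).$$

The right side increases with $c$. At $c=0.71-0.32t$ it equals $0.0027+0.1049t-0.0736t^2$, which is positive.

*Case $2\le y<3$.* Here $\sigma\ge3$ and $c>1/3$, so $\phi(\sigma)/\phi(1)\le\rho^2(3+c)/(1+c)\le2.5\rho^2<1$.

*Case $y\ge3$.* Here $\sigma\ge4$, so $\phi(\sigma)/\phi(1)\le4\rho^3<4(0.6292)^3<1$.

This proves (10). ∎

## Appendix B: The M/D/1 Queue in Lemma 4

Service is deterministic throughout this appendix. Put $B=\partial_\rho A=\mathbb E[\sigma\rho^{\sigma-1}]$, so that

$$\partial_\rho Q=B(1-e^{-\rho y})-(1-A)ye^{-\rho y}. \tag{11}$$

The load $\rho_D$ minimizes $\int_0^\infty Q\,dy=\mathbb E\Delta_\rho-1$. Convexity in $\rho$ permits differentiation under the integral, so $\int_0^\infty d=0$. It therefore suffices to show that $d>0$ on $(0,2]$, and that $\int_z^\infty d<0$ for all finite $z\ge2$.

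**The range $y\le2$.** For $y\le1$, we have $P(U_1+\dots+U_k\le y)=y^k/k!$, so (3) gives $1-A=\bar\rho e^{\rho y}$. For $y\ge1$, conditioning on $U_1$ and then differentiating in $\rho$ gives

$$A(y)=\rho\int_0^1A(y-u)\,du,\qquad B(y)=\frac{A(y)}\rho+\rho\int_0^1B(y-u)\,du. \tag{12}$$

Solving the first equation on $[1,2]$ gives Erlang's formula there. With $t=(y-1)^+$, we obtain for $0<y\le2$

$$1-Q=\bar\rho\,(e^{\rho y}-1)(1-t\rho e^{-\rho}).$$

At $\rho_D$ we have $1/\bar\rho>2.69$ and $\bar\rho e^{-\rho}>0.19$. Hence

$$\partial_\rho\ln(1-Q)\le-2.69+\frac y{1-e^{-\rho y}}-0.19\,t.$$

The fraction is increasing and convex in $y$. It is below $2.15$ at $y=1$ and below $2.80$ at $y=2$. So the right side is negative on $(0,2]$, and $d>0$ there.

**The range $z\ge2$.** By (6), $d$ is at most the value of (11) at $\rho=0.63$. Fix this $\rho$ and put $\theta=0.86$. We claim that for all $y\ge0$,

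$$A(y)\le0.78\,e^{-\theta y},\qquad B(y)\le(1+2.2y)\,e^{-\theta y}. \tag{13}$$

On $[0,1]$, the function $e^{\theta y}A=e^{0.86y}(1-0.37e^{0.63y})$ is largest where $e^{0.63y}=0.86/(0.37\cdot1.49)$. Its value there is $0.7758\ldots$. On the same interval,

$$e^{\theta y}B=e^{1.49y}(1-0.37y)\le e^{1.12y}\le1+2.2y.$$

So (13) holds on $[0,1]$. To extend it, note that

$$\rho\int_0^1e^{\theta u}du<0.999,\qquad2.2\,\rho\int_0^1ue^{\theta u}du>1.25>\frac{0.78}\rho.$$

Let $h$ be the left side minus the right side of (13), first for $A$ and then for $B$. In each case $h$ is bounded and is nonpositive on $[0,1]$. By (12) and the two inequalities above, $h(y)\le\rho\int_0^1h(y-u)\,du$ for $y\ge1$. Hence $\sup h^+\le\rho\sup h^+$, so $h\le0$. This proves (13).

Substituting (13) into (11) gives

$$d(y)\le(1+2.2y)e^{-0.86y}-(1+1.42y)e^{-1.49y}-ye^{-0.63y}.$$

Integrate the three expressions over $[z,\infty)$:

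- the first integral is at most $2.6(z+1.6)e^{-0.86z}$;
- the second is at least $0.8(z+1.6)e^{-1.49z}$;
- the third is at least $1.57(z+1.6)e^{-0.63z}$.

Therefore

$$\int_z^\infty d(y)\,dy\le(z+1.6)e^{-0.63z}\big[2.6e^{-0.23z}-0.8e^{-0.86z}-1.57\big].$$

The bracket is below $-0.07$ at $z=2$ and decreases for $z\ge2$. So the integral is negative, which completes the proof. ∎
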